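# A Logarithmic Detection Limit for Distribution-Free Tests of Equal Covariance Functions with Three Curves per Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhang (2016) studied an $L^2$-norm based test for the equality of $k$ covariance functions, and suggested permuting residuals when the samples are small or non-Gaussian. We determine how far any such method can go when $k\to\infty$ and each group has an unknown mean and a fixed number $m$ of curves. Tests must keep their level under every common error distribution. Power is required against Gaussian alternatives whose covariances average to a fixed $\gamma$ and are dominated by a fixed multiple of $\gamma$. For $m=3$, the smallest mean squared $L^2$-difference that can be detected uniformly is

$$c_k\,\frac{\mathrm{tr}^2(\gamma)+2\,\mathrm{tr}(\gamma^{\otimes2})}{3\log k},\qquad \frac{14}{15}-o(1)\le c_k\le\frac{48}{49}+o(1).$$

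In contrast, this limit does not tend to zero for $m=2$, and it has order $k^{-1/2}$ for $m\ge4$. If the level is required only for Gaussian errors, the order is $k^{-1/2}$ for every $m\ge2$. With triplicates, protection against non-normality therefore costs exponentially many groups.

Short Title: Testing Covariance Functions with Three Curves per Group

## 1 Introduction

Designed experiments often produce many groups of curves with few curves in each. Zhang (2013) introduced an $L^2$-norm statistic for the equal covariance function (ECF) problem. Guo and Zhang (2016) proved its root-$n$ consistency for a fixed number of large Gaussian samples, and applied it to an experiment with 28 cells of 10 curves. Their $\chi^2$-approximations fail in their non-Gaussian simulations. For small or non-Gaussian samples they recommend permuting the residuals, although that method is also liberal in their smallest designs. One may hope that a better calibration, or a better statistic, would give both a correct level for non-Gaussian data and the Gaussian rate of detection. We show that this is impossible for many groups of three curves, and we find the best rate that is possible.

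Other procedures for a fixed number of large samples are given by Panaretos et al. (2010), Fremdt et al. (2013), Cabassi et al. (2017) and Boente et al. (2018). Cai and Ma (2013) and Hansen et al. (2026) established optimality properties of Frobenius norm tests for a Gaussian covariance matrix. Dette and Dörnemann (2020) and Mei et al. (2026) let the number of groups grow together with the dimension and the sample sizes. Jiménez-Gamero et al. (2025) test the equality of many scalar variances.

The closest lower bound we know is due to Kotekal and Kundu (2023), who test a constant variance against an arbitrary variance profile in regression with a smooth mean. With enough smoothness, their squared separation rate is $n^{-1/2}$ for Gaussian noise, whereas consistent testing is impossible for noise of unknown law. Replicates with unknown means have mostly been studied for identification and estimation; see Kotlarski (1967), Hall and Yao (2003), and Hart and Cañette (2011), who use four replicates when scales also vary. To our knowledge, no separation rate was previously known for three replicates and an unknown error law, even for scalar data.

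We find that triplicates lie strictly between the two cases of Kotekal and Kundu. Consistent testing against Gaussian alternatives is possible, but only at the rate $1/\log k$. At each average covariance function, our upper and lower bounds differ by less than 5%. We do not determine the exact constant. Since our group sizes are fixed, the results do not conflict with the large-sample theorems of Guo and Zhang (2016).

Section 2 sets up the problem and constructs a test. Section 3 states the two main bounds. Section 4 compares other group sizes and distributional assumptions. All proofs are collected in the Appendix.

## 2 A Characteristic Function Based Test

We observe independent random elements of $\mathcal L^2(\mathcal T)$,

$$y_{ij}(t)=\eta_i(t)+v_{ij}(t),\qquad j=1,\dots,m;\quad i=1,\dots,k. \tag{2.1}$$

The means $\eta_i$ are unknown and unrestricted. Within group $i$, the $v_{ij}$ have a common centered law with covariance function $\gamma_i$, and $\mathrm{tr}(\gamma_i)<\infty$. We identify a covariance function with its operator and write $\|\gamma\|^2=\mathrm{tr}(\gamma^{\otimes2})=\iint\gamma^2(s,t)\,ds\,dt$. Let $\mathrm{av}_i$ denote the average over $i=1,\dots,k$, and put

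$$\bar\gamma=\mathrm{av}_i\,\gamma_i,\qquad \Delta_i=\gamma_i-\bar\gamma,\qquad D^2=\mathrm{av}_i\|\Delta_i\|^2,\qquad D_{\rm tr}^2=\mathrm{av}_i\,\mathrm{tr}^2(\Delta_i).$$

If $\hat\gamma_i$ are the sample covariance functions and $\hat\gamma$ is their average, the $L^2$-norm statistic is

$$T_n=(m-1)\sum_{i=1}^k\|\hat\gamma_i-\hat\gamma\|^2 .$$

Thus $D^2$ is the population version of $T_n/\{k(m-1)\}$.

Let $\mathcal N$ be the class of models (2.1) in which all the $v_{ij}$ have the same law. This is the null hypothesis that motivates permuting residuals. Let $\mathcal N_G$ be its Gaussian subclass. A test, possibly randomized, is *distribution-free of level $\alpha$* if it rejects with probability at most $\alpha$ throughout $\mathcal N$. Power is studied under the following conditions.

**Assumption A**

1. All $k$ groups are Gaussian.
2. The group size $m$ is fixed and $k\to\infty$.
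3. For a fixed covariance function $\gamma\ne0$ and a fixed $M\ge2$, we have $\bar\gamma=\gamma$ and $\gamma_i\le M\gamma$ as operators.

Write $\mathcal G$ for the class of models satisfying A1 and A3. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. For a null class $\mathcal H$ and an alternative class $\mathcal A$, the *detection limit* $\delta_k(\mathcal H,\mathcal A)$ is the infimum of those $\delta$ for which some test of level $\alpha$ on $\mathcal H$ has power at least $1-\beta$ at every model in $\mathcal A$ with $D^2\ge\delta$.

We now construct a test for $m=3$. For linear functionals $f,g$, define

$$\hat C_0=\mathrm{av}_i\exp\{\mathrm i f(y_{i1}-y_{i3})+\mathrm i g(y_{i2}-y_{i3})\}.$$

Let $\hat C_1,\hat C_2,\hat C_3$ be the values of $\mathrm{av}_i\exp\{\mathrm i h(y_{i1}-y_{i2})\}$ at $h=f,\ g,\ f+g$. Denote their expectations, for given $f,g$, by $C_0,\dots,C_3$. Under $\mathcal N$,

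$$|C_0|^2=|C_1C_2C_3|. \tag{2.2}$$

This comes from the factorization of characteristic functions that underlies Kotlarski's (1967) lemma.

We check (2.2) along random projections, a device used in functional ANOVA by Cuesta-Albertos and Febrero-Bande (2010). Fix an orthonormal basis $(u_r)$. A *white noise* is the functional $\xi(y)=\sum_r z_r\langle y,u_r\rangle$, with independent standard normal $z_r$. The series converges almost surely for each $y$. By Fubini's theorem, for almost every noise it converges almost surely at all the $v_{ij}$, and it is linear on their span.

Draw white noises $\xi_l,\zeta_l$, $l=1,\dots,k$, independently of each other and of the data. Consider all pairs

$$(f,g)=(s\xi_l,t\xi_l)\quad\text{or}\quad(s\xi_l,t\zeta_l),\qquad s,t\in k^{-2}\mathbb Z\cap[-k,k], \tag{2.3}$$

and put $\tau=2\{\log(288k^8/\alpha)/k\}^{1/2}$. The *CF test* rejects if, for some pair, there are no complex numbers $c_0,\dots,c_3$ with

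$$\max_j|c_j-\hat C_j|\le\tau\qquad\text{and}\qquad |c_0|^2=|c_1c_2c_3|.$$

It uses neither $\gamma$ nor $M$. It serves to establish the detection limit and is not designed for routine computation.

**Theorem 1.** *For $m=3$ and every $k$, the CF test is distribution-free of level $\alpha$.*

## 3 Asymptotic Power with Three Curves per Group

Set

$$V(\gamma)=\{\mathrm{tr}^2(\gamma)+2\,\mathrm{tr}(\gamma^{\otimes2})\}/3 .$$

Our main result bounds the power of all distribution-free tests.

**Theorem 2.** *Under Assumptions A1–A3 with $m=3$, every sequence of distribution-free tests of level $\alpha$ satisfies*

$$\limsup_{k\to\infty}\ \inf\Big\{P(\text{reject}):\ P\in\mathcal G,\ D^2\ge\frac{14}{15}\,\frac{V(\gamma)}{\log k}\Big\}\le\alpha .$$

The proof uses the level condition at only one error law for each $k$, and level $\alpha+o(1)$ would suffice. It does use the freedom of the means. This is immaterial for tests based on residuals, such as all three tests of Guo and Zhang (2016), because their behavior does not depend on the means.

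The obstruction comes from the elementary identity

$$(a_1^2+a_2^2+a_3^2)^2=2(a_1^4+a_2^4+a_3^4)\qquad\text{when }a_1+a_2+a_3=0. \tag{3.1}$$

For scalar data, it says that the residuals of a triplicate cannot separate two perturbations of the variance. One is a normal perturbation shared by the three observations, which is an alternative. The other consists of three independent normal perturbations, larger by a factor $\sqrt2$, which is a null model. Neither is a genuine model, since a variance cannot be negative. The proof extends the identity to covariance matrices and restores positivity at an exponentially small cost.

The next theorem shows that the bound is nearly attained. It also shows that all hard alternatives have $D^2$ close to $D_{\rm tr}^2$.

**Theorem 3.** *Under Assumptions A1–A3 with $m=3$, fix $c>48/49$. The power of the CF test tends to 1 uniformly over the models in $\mathcal G$ for which*

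$$D^2\ge c\,\frac{V(\gamma)}{\log k}\qquad\text{or}\qquad |D^2-D^2_{\rm tr}|\ge k^{-1/8}.$$

Theorems 1–3 give, for $m=3$,

$$\frac{14}{15}\le\liminf_{k\to\infty}\frac{\delta_k(\mathcal N,\mathcal G)\log k}{V(\gamma)}\le\limsup_{k\to\infty}\frac{\delta_k(\mathcal N,\mathcal G)\log k}{V(\gamma)}\le\frac{48}{49}. \tag{3.2}$$

We have not optimized the exponent $1/8$. The second condition of Theorem 3 gives a polynomial rate when the traces are equal, since then $D_{\rm tr}=0$. It does the same for proportional covariance functions of rank at least two, since then $D_{\rm tr}^2/D^2=\mathrm{tr}^2(\gamma)/\|\gamma\|^2>1$.

## 4 Comparisons with Other Settings

### 4.1 Gaussian null models and other group sizes

The following comparisons use standard arguments. As in Guo and Zhang (2016), write $\mathrm{tr}(\hat\varpi)=\mathrm{tr}^2(\hat\gamma)+\|\hat\gamma\|^2$.

**Theorem 4.** *Under Assumptions A1–A3, the following hold, with constants depending on $m,\gamma,M,\alpha,\beta$.*

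*(i) For every $m\ge2$, $\delta_k(\mathcal N_G,\mathcal G)\asymp k^{-1/2}$. This order is attained by rejecting when $T_n>(k+C\sqrt k)\,\mathrm{tr}(\hat\varpi)$, for a suitable constant $C$.*

*(ii) $\delta_k(\mathcal N,\mathcal G)\asymp1$ for $m=2$, and $\delta_k(\mathcal N,\mathcal G)\asymp k^{-1/2}$ for $m\ge4$.*

To detect every alternative in $\mathcal G$ with $D\ge\varepsilon$, as $\varepsilon\to0$, it is therefore enough to have $O(\varepsilon^{-4})$ groups if normality is trusted or if $m\ge4$. For a distribution-free test with triplicates, the corresponding number is $\exp\{\Theta(\varepsilon^{-2})\}$.

### 4.2 Non-Gaussian alternatives

Let $\mathcal F$ be the class of all models (2.1) with $\mathrm E\|v_{ij}\|^4\le1$. Against this class, even the logarithmic rate is lost. The example adapts the non-identifiable mixtures of Teicher (1963) and Vandermeulen and Scott (2019) to two translates of a Laplace density.

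**Theorem 5.** *For fixed $m$ and $k\to\infty$, $\delta_k(\mathcal N,\mathcal F)\asymp1$ if $m\in\{2,3\}$, and $\delta_k(\mathcal N,\mathcal F)\asymp k^{-1/2}$ if $m\ge4$.*

Table 1: Orders of the detection limit for $D^2$.

| Null class | Alternative class | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| $\mathcal N_G$ | $\mathcal G$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ |
| $\mathcal N$ | $\mathcal G$ | $1$ | $1/\log k$ | $k^{-1/2}$ |
| $\mathcal N$ | $\mathcal F$ | $1$ | $1$ | $k^{-1/2}$ |

## Appendix

The letter $C$, without a subscript, denotes constants that do not depend on $k$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. For nonnegative densities, $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. The total variation distance between the $k$-fold products of two probability laws is at most $\sqrt k\,H$.

### Proof of Theorem 1

Condition on the noises. Under $\mathcal N$, let $\phi(h)=\mathrm E e^{\mathrm i h(v_{11})}$. Then $C_0=\phi(f)\phi(g)\phi(-f-g)$, while $C_1,C_2,C_3$ equal $|\phi(f)|^2,|\phi(g)|^2,|\phi(f+g)|^2$. This proves (2.2).

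Let $\mathcal E$ be the event that $|\hat C_j-C_j|\le\tau$ for all $j$ and all pairs (2.3). There are at most $18k^7$ pairs. Hoeffding's inequality, applied to real and imaginary parts, gives under any model (2.1)

$$P(\mathcal E^c)\le 18k^7\cdot4\cdot4e^{-k\tau^2/4}=\alpha/k. \tag{A.1}$$

Under $\mathcal N$ the test does not reject on $\mathcal E$. ∎

### Proof of Theorem 2

Let $(\lambda_r,e_r)$ be the eigenpairs of $\gamma$, in decreasing order of $\lambda_r$. Fix a finite $d$ with $\lambda_d>0$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. The *residual vector* of $x_1,\dots,x_m\in\mathbb R^d$ is $(x_j-\bar x)_{j\le m}$. It is the orthogonal projection of $(x_j)$ onto

$$\mathcal S=\{s\in(\mathbb R^d)^m:\ s_1+\dots+s_m=0\}.$$

The first lemma reduces the problem to a single residual vector.

**Lemma 1.** *Fix $m,d$ and constants $b\in(0,1)$, $K>0$ and $v>v'>0$. For each $k$, let $\rho\in(0,1]$, let $P$ be a centered law on $\mathbb R^d$ with finite variance, and let $B$ be a random symmetric matrix with*

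$$\mathrm EB=0,\quad\|B\|_{\rm op}\le b,\quad \mathrm E\|B\|^4\le K\rho^4,\quad \mathrm E\|\Lambda^{1/2}B\Lambda^{1/2}\|^2=(v+o(1))\rho^2 .$$

*Let $Q_0$ be the law of the residual vector for i.i.d. $x_j\sim P$. Let $Q_1$ be its law when, given $B$, the $x_j$ are i.i.d. $N(0,I+B)$. Then every test of level $\alpha$ on $\mathcal N$ has power at most*

$$\alpha+\sqrt k\,H(Q_0,Q_1)+C\rho+o(1)$$

*at some model in $\mathcal G$ with $D^2\ge v'\rho^2$, where $C$ depends only on $m,b,K$. If $P$ is Gaussian, level $\alpha$ on $\mathcal N_G$ suffices.*

*Proof.* Consider the curves

$$y_{ij}=\sum_{r\le d}\sqrt{\lambda_r}\,(\theta_{ir}+x_{ijr})e_r+v_{ij}^\perp .$$

The $v_{ij}^\perp$ are independent centered Gaussian curves with covariance $\sum_{r>d}\lambda_re_r\otimes e_r$. The mean parameters $\theta_i$ have independent $N(0,L^2I)$ priors. Under the null mixture, the $x_{ij}$ are i.i.d. with law $P$. Under the alternative mixture they are $N(0,I+B_i)$, where the $B_i$ are independent copies of $B$.

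The data in group $i$ are equivalent to the residual vector, $\theta_i+\bar x_i$, and the $v^\perp_{ij}$. For each fixed shift $x$, the distance in total variation between $N(x,L^2I)$ and $N(0,L^2I)$ tends to zero as $L\to\infty$. By dominated convergence, for $L=L_k$ large enough we may replace every $\theta_i+\bar x_i$ by $\theta_i$ at a total cost $o(1)$. The two mixtures are therefore within $\sqrt kH(Q_0,Q_1)+o(1)$ in total variation.

It remains to enforce A3. Let $\bar B=\mathrm{av}_iB_i$, so that $\mathrm E\|\bar B\|^2\le\sqrt K\rho^2/k$. The event $\|\bar B\|\le(1-b)/2$ has probability tending to one. On it, replace every $B_i$ by $B_i-\bar B$. The resulting covariance operators are nonnegative, average to $\gamma$, and are at most $2\gamma$.

All eigenvalues of $I+B_i$ and $I+B_i-\bar B$ lie in $[(1-b)/2,2]$. Hence, given the parameters, the Kullback–Leibler divergence caused by the replacement is at most $Ck\|\bar B\|^2$. By Pinsker's inequality, the alternative mixture changes by at most $C\rho$ in total variation. Finally, Chebyshev's inequality gives

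$$D^2=\mathrm{av}_i\|\Lambda^{1/2}B_i\Lambda^{1/2}\|^2-\|\Lambda^{1/2}\bar B\Lambda^{1/2}\|^2=(v+o_p(1))\rho^2 .$$

The modified prior thus gives probability $1-o(1)$ to the required alternatives. ∎

We shall bound $H$ by matching moments in a Hermite expansion, as is done for Gaussian location mixtures by Cai and Low (2011). Let $\nu$ denote the standard Gaussian measure on the Euclidean space at hand. For $q\in L^2(\nu)$, the transform of Bargmann (1961) is

$$q^\sharp(s)=\int q(x)e^{s\cdot x-s\cdot s/2}\,d\nu(x).$$

For complex vectors, $s\cdot s$ is bilinear and $|s|$ is the Hermitian norm.

**Lemma 2.** *Let $q\in L^2(\nu)$ in dimension $p$. Suppose that $q^\sharp=\sum_jF_j/(2^jj!)$, where $F_j$ is a homogeneous polynomial of degree $2j$ and $|F_j(s)|\le\epsilon_j$ for all complex unit vectors $s$. Then*

$$\int q^2d\nu\le\sum_j(2j+1)^p\epsilon_j^2 .$$

*Proof.* The transform sends the Hermite polynomial with multi-index $\kappa$, whose squared norm is $\kappa!$, to $s^\kappa$. For a standard complex Gaussian vector $Z$, the monomials $Z^\kappa$ are orthogonal with the same squared norms. Hence $\int q^2d\nu=\sum_j\mathrm E|F_j(Z)|^2/(2^jj!)^2$. Now use $\mathrm E|Z|^{4j}=(2j)!\binom{2j+p-1}{p-1}$ and $(2j)!\le(2^jj!)^2$. ∎

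Let $G=(z_0I+Z)/\sqrt3$. Here $z_0\sim N(0,1)$, and $Z$ is an independent symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, $N(0,2)$ on the diagonal and $N(0,1)$ above it. For symmetric $X$,

$$\mathrm{Var}\{\mathrm{tr}(GX)\}=\{\mathrm{tr}^2(X)+2\,\mathrm{tr}(X^2)\}/3. \tag{A.2}$$

In particular, $u^TGu\sim N(0,1)$ for every unit vector $u$. Summing the variances of the entries also gives

$$\mathrm E\|\Lambda^{1/2}G\Lambda^{1/2}\|^2=\{\mathrm{tr}^2(\Lambda)+2\,\mathrm{tr}(\Lambda^2)\}/3=:V_d. \tag{A.3}$$

**Lemma 3.** *Let $m=3$, and define $b<1$ by $b^{-4/3}=e^{0.0001}$. Let $B$ have the law of $\rho G$ conditioned on $\|\rho G\|_{\rm op}\le b$. For fixed $d$ and all small $\rho$, there is a centered law $P$ with finite moments such that*

$$H^2(Q_0,Q_1)\le C\exp(-0.935/\rho^2).$$

*Proof.* Put $N=1/(2\rho^2)$ and $J=4N/3$. The required bound is $Ce^{-1.87N}$, and $N$ is taken large throughout. Let $w,w_1,w_2,w_3$ be independent centered normal variables with variance $1/N$, and put $\mu_j=\mathrm Ew^j\ge0$.

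By Stirling's formula, a standard normal $z$ satisfies

$$\mathrm E|z|^j\le C(j/e)^{j/2}\qquad\text{for all real }j\ge0. \tag{A.4}$$

We express the resulting exponents through the concave function $\psi(u)=u-u\log u$, for which

$$0.9369<\psi(2/3)<0.9497<\psi(4/3).$$

We also use the following truncation inequality. For any $Y\ge0$,

$$\mathrm E[Y^j;Y>b]\le b^{j-J}\mathrm EY^J\quad(j\le J),\qquad \mathrm E[Y^j;Y\le b]\le b^{j-J}\mathrm EY^J\quad(j>J). \tag{A.5}$$

*Step 1: the null law.* The $\nu$-density of $N(0,(1+z)I_d)$ is

$$R_z(x)=(1+z)^{-d/2}\exp\Big\{\frac{z|x|^2}{2(1+z)}\Big\}=\sum_{j\ge0}z^jh_j(x),\qquad |z|<1,$$

where the $h_j$ are even polynomials. In the complex unit disc, $\mathrm{Re}\{z/(1+z)\}\le1/2$. Cauchy's estimate on the circle $|z|=(j+1)/(j+2)$ therefore gives

$$|h_j(x)|\le e(j+2)^{d/2}e^{|x|^2/4}. \tag{A.6}$$

Since $R_z^\sharp(s)=e^{z\,s\cdot s/2}$, we have $h_j^\sharp(s)=(s\cdot s)^j/(2^jj!)$. Define

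$$p=\sum_{j\le J}\mu_jh_j,\qquad \tilde p=\mathrm E[R_w;|w|\le b].$$

The polynomial $p$ has $\nu$-integral one, but it may take negative values. We let $P$ have $\nu$-density proportional to its positive part $p^+$.

To bound the negative part $p^-$, note that $\mathrm E|w|^J\le Ce^{-N\psi(4/3)/2}$ by (A.4). Comparing the coefficients of $p$ and $\tilde p$ by (A.5), and using (A.6), we get

$$|p(x)-\tilde p(x)|\le Cb^{-J}e^{-N\psi(4/3)/2}e^{|x|^2/4}\le\exp(-0.4747N+|x|^2/4).$$

On the other hand, keeping only $5/6\le w\le b$ in the definition of $\tilde p$ gives, uniformly in $x$,

$$\tilde p(x)\ge\exp\Big\{-\frac{25N}{72}-o(N)+\frac{|x|^2}4-\frac{|x|^2}{44}\Big\}.$$

Since $25/72+5.6/44<0.4745$, we have $p(x)>0$ whenever $|x|^2\le5.6N$. Elsewhere $p^-\le|p-\tilde p|$. Thus

$$\int p^-d\nu\le e^{-0.4747N}\int_{|x|^2>5.6N}e^{-|x|^2/4}dx=e^{-1.8747N+o(N)}\le e^{-1.87N}.$$

Project the signed measure $(p\,\nu)^{\otimes3}$ onto $\mathcal S$, and let $q$ be the $\nu$-density of the result. It is a polynomial. Projection contracts the $L^1$-norm, and $H^2$ is at most the $L^1$-distance. Hence

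$$H^2(Q_0,q^+)\le\|P^{\otimes3}-(p\,\nu)^{\otimes3}\|_1\le Ce^{-1.87N}. \tag{A.7}$$

*Step 2: matching moments.* Let $W=\|\rho G\|_{\rm op}$, and let $\tilde q$ be $\Pr(W\le b)$ times the $\nu$-density of $Q_1$. It belongs to $L^2(\nu)$ because $b<1$. For $s\in\mathcal S$, put $A(s)=\rho\sum_{l=1}^3s_l^TGs_l$. Then

$$q^\sharp(s)=\prod_{l=1}^3\sum_{j\le J}\frac{\mu_j(s_l\cdot s_l)^j}{2^jj!},\qquad \tilde q^\sharp(s)=\mathrm E[e^{A(s)/2};W\le b].$$

Multiplied by $2^jj!$, their homogeneous parts of degree $2j$ are

$$F_j(s)=\sum_{\substack{j_1+j_2+j_3=j\\ j_1,j_2,j_3\le J}}\binom{j}{j_1,j_2,j_3}\prod_{l=1}^3\mu_{j_l}(s_l\cdot s_l)^{j_l},\qquad \tilde F_j(s)=\mathrm E[A(s)^j;W\le b].$$

For real $s\in\mathcal S$, let $X=\sum_ls_ls_l^T$. Apply (3.1) to $a_l=s_l\cdot z$ with $z\sim N(0,I_d)$, and take expectations. This gives

$$\mathrm{tr}^2(X)+2\,\mathrm{tr}(X^2)=6\sum_l|s_l|^4.$$

By (A.2), the centered normal variables $A(s)$ and $\sum_lw_l|s_l|^2$ have the same variance. Consequently,

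$$F_j(s)=\mathrm EA(s)^j\qquad(j\le J). \tag{A.8}$$

This polynomial identity extends to the complexification of $\mathcal S$.

*Step 3: the unmatched terms.* Let $s$ be a unit vector in that complexification. Then $|A(s)|\le W$. There is a finite set of unit vectors $u$, depending only on $d$ and $b$, such that $\|G\|_{\rm op}\le b^{-1}\max_u|u^TGu|$. So (A.4) gives

$$\mathrm EW^J\le Cb^{-J}e^{-N\psi(2/3)}.$$

By (A.5) and (A.8), both $|F_j(s)-\tilde F_j(s)|$ for $j\le J$ and $|\tilde F_j(s)|$ for $j>J$ are at most

$$Cb^{\,j-2J}e^{-N\psi(2/3)}. \tag{A.9}$$

It remains to bound $F_j$ for $j>J$. Put $a_l=|s_l|^2$, so that $\sum_la_l=1$ and $|s_l\cdot s_l|\le a_l$. The lengths $|s_l|$ are the sides of a triangle, so Heron's formula gives $\sum_la_l^2\le1/2$. There are three ranges.

- If $J<j\le2J$, drop the restrictions $j_l\le J$. Since all $\mu_j\ge0$,
$$|F_j(s)|\le\mathrm E\Big(\sum_la_lw_l\Big)^j\le Ce^{-N\psi(j/(2N))}\le Ce^{-N\psi(2/3)}.$$
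The last step uses $j/(2N)\in[2/3,4/3]$ and concavity.
- If $2J<j\le3J$, use $\mu_{j_l}\le C\{4/(3e)\}^{j_l/2}$ for $j_l\le J$. The multinomial theorem gives
$$|F_j(s)|\le C\{4/(3e)\}^{J}=Ce^{-N\psi(4/3)}.$$
- If $j>3J$, then $F_j=0$.

Lemma 2, in dimension $2d$, now yields

$$\int(q-\tilde q)^2d\nu\le CN^{2d+1}b^{-4J}e^{-2N\psi(2/3)}\le e^{-1.87N}.$$

*Step 4: the Hellinger distance.* The event $0\le G\le I$ has a fixed positive probability. On it, $W\le b$ for small $\rho$. Moreover, the conditional covariance of the residual vector then lies between $I$ and $2I$, so its conditional $\nu$-density is at least $2^{-d}$ everywhere. Thus $\tilde q\ge1/C$, and

$$H^2(q^+,\tilde q)\le\int\frac{(q-\tilde q)^2}{\tilde q}\,d\nu\le Ce^{-1.87N}.$$

Also, $H^2(\tilde q,Q_1)\le\Pr(W>b)^2\le e^{-1.87N}$, by (A.9) with $j=0$. These two bounds, (A.7) and the triangle inequality prove the lemma. ∎

To prove Theorem 2, take $\rho^2=0.934/\log k$. Since $0.934>14/15$ and $V_d$ increases to $V(\gamma)$, we can fix $d$ with $0.934V_d>(14/15)V(\gamma)$. The matrix $B$ of Lemma 3 has mean zero by symmetry. By (A.3), it satisfies the conditions of Lemma 1 with $v=V_d$. Furthermore,

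$$kH^2(Q_0,Q_1)\le Ck^{1-0.935/0.934}\to0 .$$

Lemma 1, with $v'=(14/15)V(\gamma)/0.934$, gives the theorem. ∎

### Proof of Theorem 3

Given the noises, write $\gamma_i[f,g]=\mathrm{Cov}\{f(v_{i1}),g(v_{i1})\}$ and $\gamma_i[f]=\gamma_i[f,f]$. Define $\gamma[\cdot]$ and $\Delta_i[\cdot]$ by linearity. Passing to the limit in the series that define the noises shows that these projections are Gaussian and that $0\le\gamma_i[f]\le M\gamma[f]$. Therefore

$$C_0=\mathrm{av}_i\,e^{-(\gamma_i[f]+\gamma_i[g]+\gamma_i[f+g])/2},$$

and $C_1,C_2,C_3$ are the values of $\mathrm{av}_i\,e^{-\gamma_i[h]}$ at $h=f,\ g,\ f+g$.

**Lemma 4.** *Fix $c'>48/49$, and let $k$ exceed a threshold depending only on $c',M,\alpha$. Suppose that $\mathcal E$ holds and the CF test does not reject. If $(\xi,\zeta)=(\xi_l,\zeta_l)$ satisfies $\gamma[\xi],\gamma[\zeta]\le\log^2k$, then*

$$\mathrm{av}_i\,\Delta_i[\xi]^2\le\frac{c'\gamma[\xi]^2}{\log k}+\frac{M^2}{k^2}, \tag{A.10}$$

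$$\big|\mathrm{av}_i\{\Delta_i[\xi,\zeta]^2-\Delta_i[\xi]\Delta_i[\zeta]\}\big|\le k^{-1/7}. \tag{A.11}$$

*Proof.* Consider a pair $(s\xi,t\xi)$ or $(s\xi,t\zeta)$ with arbitrary real $|s|,|t|\le k^{2/3}$. Rounding to the grid (2.3) changes each $C_j$ by $O(k^{-4/3}\log^2k)$, which is at most $\tau$. Hence there are numbers $c_j$ with

$$|c_j-C_j|\le3\tau,\qquad |c_0|^2=|c_1c_2c_3|. \tag{A.12}$$

Put $\Omega=\log(C_1C_2C_3/C_0^2)$. Taking logarithms in (A.12) gives

$$|\Omega|\le30\tau/\min_jC_j\qquad\text{whenever }\min_jC_j\ge6\tau. \tag{A.13}$$

*Proof of (A.10).* The bound is immediate if $\gamma[\xi]<1/k$. Otherwise put $\xi^\circ=\xi/\gamma[\xi]^{1/2}$ and $X=\gamma_I[\xi^\circ]$, where $I$ is uniform on $\{1,\dots,k\}$. Then $0\le X\le M$ and $\mathrm EX=1$. Suppose, for a contradiction, that

$$\sigma^2:=\mathrm{Var}X>c'/\log k.$$

Let $\ell(x)=\log\mathrm Ee^{-xX}$ for $x\ge0$. This function is decreasing, with $\ell(0)=0$, $\ell'(0)=-1$ and $\ell''(0)=\sigma^2$. Up to sign, its first three derivatives are cumulants of a law on $[0,M]$, so they are bounded in terms of $M$. Choose $a<1/2$ with $ac'>24/49$, and set

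$$x_*=\max\{x\in[0,2\log k]:\ \ell(x)\ge-a\log k\},\qquad t=k^{-(1-2a)/6}.$$

Jensen's inequality gives $\ell(x)\ge-x$, so $x_*\ge a\log k$.

For $x\in[0,x_*]$, use the pair $((\sqrt x-t/2)\xi^\circ,\ t\xi^\circ)$. Its coefficients with respect to $\xi$ are $O(\sqrt{k\log k})$, so (A.12) applies. Taylor's formula gives

$$\begin{aligned}\Omega&=\ell\{(\sqrt x-t/2)^2\}+\ell(t^2)+\ell\{(\sqrt x+t/2)^2\}-2\ell(x+3t^2/4)\\&=t^2\{x\ell''(x)-\ell'(x)-1\}+O(t^3\log^{3/2}k).\end{aligned}$$

All four arguments are at most $x_*+o(1)$, so $\min_jC_j\ge k^{-a}/2$. Since $\tau k^a=O(t^3\sqrt{\log k})$, inequality (A.13) yields

$$|x\ell''(x)-\ell'(x)-1|\le\epsilon:=Ct\log^{3/2}k,\qquad0\le x\le x_* .$$

The function $R(x)=\{1+\ell'(x)\}/x$ thus satisfies $|R'(x)|\le\epsilon/x^2$. Also $R(x)=\sigma^2+O(x)$. Use the latter estimate for $x\le\sqrt\epsilon$, and integrate the former beyond that point. We obtain $R=\sigma^2+O(\sqrt\epsilon)$ on $(0,x_*]$. Since $\sqrt\epsilon\log^2k\to0$, uniformly on $[0,x_*]$,

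$$\ell'(x)=-1+\sigma^2x+o(1),\qquad\ell(x)=-x+\sigma^2x^2/2+o(1). \tag{A.14}$$

As $\ell'\le0$, the number $z=\sigma^2x_*$ is at most $1+o(1)$. Thus $x_*<2\log k$, and so $\ell(x_*)=-a\log k$.

Next take $f=g=(x_*/3)^{1/2}\xi^\circ$. For this pair,

$$C_0=k^{-a},\qquad C_1=C_2=e^{\ell(x_*/3)}\ge k^{-a},\qquad C_3=e^{\ell(4x_*/3)}\le k^{-a}.$$

Because $\tau=o(k^{-a})$, relation (A.12) implies $\ell(x_*)\le2\ell(x_*/3)+o(1)$. By (A.14), this reads $7\sigma^2x_*^2/18\le x_*/3+o(1)$. Hence $z\le6/7+o(1)$. It follows that

$$ac'<a\sigma^2\log k=-\sigma^2\ell(x_*)=z-z^2/2+o(1)\le24/49+o(1),$$

which contradicts the choice of $a$.

*Proof of (A.11).* Use the pair $(s\xi,s\zeta)$ with $s=k^{-1/12}$. For any variable $0\le Y\le4M\log^2k$,

$$\log\mathrm Ee^{-s^2Y}=-s^2\mathrm EY+\tfrac12s^4\mathrm{Var}Y+O(s^6\log^6k).$$

Apply this to $Y_1=\gamma_I[\xi]$, $Y_2=\gamma_I[\zeta]$, $Y_3=\gamma_I[\xi+\zeta]$ and $Y_0=(Y_1+Y_2+Y_3)/2$. In $\Omega$, the terms of order $s^2$ cancel. With $U_1=\Delta_I[\xi]$, $U_2=\Delta_I[\zeta]$ and $U=\Delta_I[\xi,\zeta]$, the coefficient of $s^4$ is

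$$\mathrm E\Big[\tfrac12\{U_1^2+U_2^2+(U_1+U_2+2U)^2\}-(U_1+U_2+U)^2\Big]=\mathrm E(U^2-U_1U_2).$$

All the $C_j$ exceed $1/2$. By (A.13), this coefficient is $O(\tau s^{-4}+s^2\log^6k)=o(k^{-1/7})$. ∎

We now average over the noises. The variable $\gamma[\xi]$ is a sum of independent $\chi_1^2$ variables with weights $\lambda_r$. Convexity gives $\mathrm E\exp\{\gamma[\xi]/(4\,\mathrm{tr}\gamma)\}\le\sqrt2$. Hence, with probability tending to one, $\gamma[\xi_l],\gamma[\zeta_l]\le\log^2k$ for all $l$.

The moment formulas for Gaussian quadratic forms give

$$\mathrm E\gamma[\xi]^2=3V(\gamma),\qquad \mathrm E\,\mathrm{av}_i\Delta_i[\xi]^2=2D^2+D_{\rm tr}^2,$$

$$\mathrm E\,\mathrm{av}_i\{\Delta_i[\xi,\zeta]^2-\Delta_i[\xi]\Delta_i[\zeta]\}=D^2-D^2_{\rm tr}.$$

Since $-M\gamma\le\Delta_i\le M\gamma$, these three variables have variances bounded uniformly over $\mathcal G$. With probability $1-O(k^{-1/2})$, their averages over $l=1,\dots,k$ are within $k^{-1/4}$ of their expectations.

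Combine this with (A.1) and Lemma 4. Outside an event whose probability tends to zero uniformly over $\mathcal G$, non-rejection implies

$$2D^2+D^2_{\rm tr}\le\frac{3c'V(\gamma)}{\log k}+O(k^{-1/4}),\qquad|D^2-D^2_{\rm tr}|\le2k^{-1/7}.$$

Adding these inequalities gives $D^2\le c'V(\gamma)/\log k+O(k^{-1/7})$. For $c'\in(48/49,c)$ and large $k$, non-rejection thus contradicts each of the two conditions in the theorem. ∎

### Proof of Theorem 4

*Lower bounds.* Apply Lemma 1 with $d=1$, $b=1/2$, $P=N(0,1)$, and $B=\pm\rho$ with equal probabilities. Then

$$H^2\le\chi^2(Q_1,Q_0)=\tfrac12\{(1-\rho^2)^{-(m-1)/2}+(1+\rho^2)^{-(m-1)/2}\}-1\le C\rho^4.$$

Taking $\rho^2$ to be a small multiple of $k^{-1/2}$ proves both lower bounds of that order.

For $m=2$, let $P$ be the equal mixture of $N(0,1+\rho)$ and $N(0,1-\rho)$. Let $B=\rho(\epsilon_1+\epsilon_2)/2$, with independent random signs $\epsilon_1,\epsilon_2$. In both models, $x_1-x_2$ is the mixture of the laws $N(0,2+\rho\epsilon_1+\rho\epsilon_2)$. So $H=0$. Lemma 1 with a small fixed $\rho$ shows that the detection limit stays away from zero. It is bounded above because $D^2$ is bounded on $\mathcal G$.

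*Upper bound in (i).* For Gaussian data, $(m-1)\mathrm E\|\hat\gamma_i\|^2=m\|\gamma_i\|^2+\mathrm{tr}^2(\gamma_i)$. Apply Chebyshev's inequality to $\mathrm{av}_i\|\hat\gamma_i\|^2$, $\hat\gamma$ and $\mathrm{tr}(\hat\gamma)$. This gives

$$\begin{aligned}T_n/k-\mathrm{tr}(\hat\varpi)&=(m-1)\,\mathrm{av}_i\|\hat\gamma_i\|^2-m\|\hat\gamma\|^2-\mathrm{tr}^2(\hat\gamma)\\&=mD^2+D_{\rm tr}^2+O_p\{k^{-1/2}\mathrm{tr}^2(\bar\gamma)\},\end{aligned}$$

uniformly over Gaussian models with $\bar\gamma\neq0$ and $\gamma_i\le M\bar\gamma$. With the same uniformity, $\mathrm{tr}(\hat\varpi)/\mathrm{tr}^2(\bar\gamma)\in[1/2,3]$ with probability tending to one. If $\bar\gamma=0$, the test never rejects. For large $C$ and $k$, the test therefore has level $\alpha$ on $\mathcal N_G$. Its power is at least $1-\beta$ once $D^2$ exceeds a large multiple of $k^{-1/2}$.

*Upper bound for $m\ge4$.* We split each group into disjoint pairs, following the idea of Moses (1963). Put

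$$X_i=(y_{i1}-y_{i2})/\sqrt2,\qquad X_i'=(y_{i3}-y_{i4})/\sqrt2,\qquad a_{il}=\langle X_i,X_l'\rangle^2,$$

$$U=\frac1k\sum_ia_{ii}-\frac1{k^2}\sum_{i,l}a_{il},\qquad S^2=\frac1{k^2(k-1)}\sum_{i,l}a_{il}^2 .$$

Under $\mathcal N$, permuting the $X_l'$ preserves the joint law of the differences and the value of $S$. Under a uniform permutation, $U$ has mean zero. Its variance is $S^2$ with the array $(a_{il})$ doubly centered (Hoeffding, 1951), and so is at most $S^2$. By Chebyshev's inequality, rejecting when $U>S/\sqrt\alpha$ is distribution-free of level $\alpha$.

Under any model (2.1), the $2k$ differences are independent. Thus $\mathrm Ea_{il}=\mathrm{tr}(\gamma_i\gamma_l)$ and $\mathrm EU=D^2$. If the fourth moments are uniformly bounded, then $\mathrm Ea_{il}^2\le C$. Counting the dependent pairs of terms gives $\mathrm{Var}\,U\le C/k$, and also $\mathrm ES^2\le C/k$. The power is therefore at least $1-\beta$ when $D^2$ exceeds a large multiple of $k^{-1/2}$. This applies to both $\mathcal G$ and $\mathcal F$. ∎

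### Proof of Theorem 5

For $m\ge4$, the upper bound has just been proved. The lower bound follows from Theorem 4, because $\mathcal G\subset\mathcal F$ when $3M^2\mathrm{tr}^2(\gamma)\le1$.

For $m\le3$, let $a=\log2$, $p_0(x)=e^{-|x|}/2$, and

$$p_\theta(x)=(1-\theta)p_0(x)+\theta p_0(x-a).$$

The ratio $p_0(x-a)/p_0(x)$ lies in $[1/2,2]$, so $p_\theta$ is a density for every $\theta\in[-1,2]$. Its variance is $2+a^2\theta(1-\theta)$.

Consider two priors for $\theta$. The first is uniform on $\{0,1\}$. The second gives masses $1/18,\ 8/9,\ 1/18$ to the points $-1,\ 1/2,\ 2$. Under both,

$$\mathrm E\theta=\mathrm E\theta^2=\mathrm E\theta^3=1/2.$$

The density $p_\theta^{\otimes m}$ is a polynomial of degree at most three in $\theta$, so the two mixtures coincide.

Draw the $\theta_i$ independently from either prior. Set $y_{ij}=\kappa x_{ij}u_1$, where the $x_{ij}$ are independent with densities $p_{\theta_i}$. Choose the constant $\kappa>0$ so small that all these models lie in $\mathcal F$. The first prior is supported on $\mathcal N$, since $p_1$ is a translate of $p_0$. Under the second,

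$$D^2\to\kappa^4a^4\,\mathrm{Var}\{\theta(1-\theta)\}=\kappa^4a^4/2$$

in probability. The data have the same law under the two priors. Hence every distribution-free test of level $\alpha$ has power at most $\alpha+o(1)$ at some model in $\mathcal F$ with $D^2\ge\kappa^4a^4/4$. Since $D^2$ is bounded on $\mathcal F$, the theorem follows. ∎

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 187–214.

Boente, G., Rodriguez, D. and Sued, M. (2018). Testing equality between several populations covariance operators. *Ann. Inst. Statist. Math.* 70, 919–950.

Cabassi, A., Pigoli, D., Secchi, P. and Carter, P. A. (2017). Permutation tests for the equality of covariance operators of functional data with applications to evolutionary biology. arXiv:1701.05870.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

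Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Cuesta-Albertos, J. A. and Febrero-Bande, M. (2010). A simple multiway ANOVA for functional data. *TEST* 19, 537–557.

Dette, H. and Dörnemann, N. (2020). Likelihood ratio tests for many groups in high dimensions. *J. Multivariate Anal.* 178; arXiv:1905.10354.

Fremdt, S., Steinebach, J. G., Horváth, L. and Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. *Scand. J. Statist.* 40, 138–152.

Guo, J. and Zhang, J.-T. (2016). A further study of an $L^2$-norm based test for the equality of several covariance functions. arXiv:1609.04231.

Hall, P. and Yao, Q. (2003). Inference in components of variance models with low replication. *Ann. Statist.* 31, 414–441.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

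Hart, J. D. and Cañette, I. (2011). Nonparametric estimation of distributions in random effects models. *J. Comput. Graph. Statist.* 20, 461–478.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.

Jiménez-Gamero, M. D., Valdora, M. and Rodríguez, D. (2025). Testing homoscedasticity of a large number of populations. *Statist. Papers* 66.

Kotekal, S. and Kundu, S. (2023). Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Mei, T., Wang, C. and Yao, J. (2026). Many-sample tests for the dimensionality hypothesis for large covariance matrices among groups. arXiv:2602.12653.

Moses, L. E. (1963). Rank tests of dispersion. *Ann. Math. Statist.* 34, 973–983.

Panaretos, V. M., Kraus, D. and Maddocks, J. H. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. *J. Amer. Statist. Assoc.* 105, 670–682.

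Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34, 1265–1269.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47; arXiv:1607.00071.

Zhang, J.-T. (2013). *Analysis of Variance for Functional Data*. Chapman and Hall/CRC.
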